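# A RUNGE PHENOMENON FOR THE MAXIMAL DEPTH REGRESSION ESTIMATOR

Claude

*Autonomous unpublished manuscript*

We study the maximal depth estimator of a polynomial regression function with $p$ coefficients, letting first the sample size and then $p$ tend to infinity. The errors are i.i.d., with a density that is continuous and positive at the median. For a uniformly distributed covariate, the limiting error has supremum norm $p^{3/2+o(1)}$, against $p^{1+o(1)}$ for least absolute deviations. The asymptotic relative efficiency in integrated squared error is $O(1/\log p)$. This efficiency bound holds for every design density $(1-t)^a(1+t)^be^{h(t)}$ on $[-1,1]$ with $a\ge b\ge0$ and $h$ a polynomial. If $a>0$, the efficiency is at most $p^{-2a+o(1)}$. The loss comes from oscillations that maximizing depth forces near the ends of the interval.

*AMS subject classifications.* Primary 62G35, 62F12; secondary 62J05, 41A10.

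*Key words and phrases.* Alternation, asymptotic efficiency, lower bound, polynomial regression, regression depth.

**1. Introduction.** The regression depth of Rousseeuw and Hubert (1999) leads to a robust analogue of the median for linear models. For any fixed number $p$ of coefficients, Bai and He (1999) described the limit of the deepest fit through a Gaussian max–min problem; see also He and Portnoy (1998) for $p=2$ and Zuo (2020). That description is implicit. The explicit error bound in Theorem 3.2 of Bai and He involves the $L_1$ norm induced by the design, whereas least absolute deviations (LAD) regression is governed by the $L_2$ norm. These norms are equivalent for fixed $p$. One may therefore hope that the difference comes from the proof, and that the deepest fit stays within a constant factor of LAD in every dimension. We show that this fails for polynomial regression on a uniform covariate.

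We begin with the model. Let $\mathcal P$ be the space of polynomials of degree less than $p$, and let $y_i=\mu(x_i)+e_i$, $1\le i\le n$, with $\mu\in\mathcal P$ and $x_i\in[-1,1]$. In the formulation of Bai and He, the depth of a fit $v\in\mathcal P$ is

$$
rdepth(v)=\frac n2+\frac12\inf_{\gamma\in\mathcal P\setminus\{0\}}\sum_{i=1}^n\operatorname{sgn}(y_i-v(x_i))\operatorname{sgn}\gamma(x_i).
$$

Let $\hat\mu_n$ be any estimator whose depth is within $o_P(\sqrt n)$ of the maximum. This covers all rules for breaking ties and for counting zero residuals. Suppose that the errors are i.i.d. with a density $f$ that is continuous and positive at the median $0$. For the designs considered here and $p\ge3$, $2f(0)\sqrt n(\hat\mu_n-\mu)$ converges in distribution to a random polynomial $Q_p$.

The corresponding limit $Q_p^*$ for LAD has independent standard normal coordinates in a basis orthonormal for the design [Bassett and Koenker (1978), Pollard (1991)]. Thus $E\|Q_p^*\|_2^2=p$. For the uniform design, the variance of $Q_p^*(t)$ is at most $p^2$, with equality at $t=\pm1$, and $\|Q_p^*\|_\infty=p^{1+o_P(1)}$. For the same design and any $\eta>0$, we prove that, with probability tending to one as $p\to\infty$,

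$$
p^{3/2-\eta}\le\|Q_p\|_\infty\le Cp^{3/2}\log^3p,\qquad cp\log p\le\|Q_p\|_2^2\le Cp\log^7p. \tag{1.1}
$$

Deepest polynomial fits were considered by Van Aelst, Rousseeuw, Hubert and Struyf (2002). For growing dimension, Gao (2020) gives minimax rates for depth estimators, including an $L_2$ rate for the Fourier basis with a uniform design. By (1.1), a squared $L_2$ error bound of order $p/n$ cannot hold for algebraic polynomials. Our limit problem is a projection in the $\mathcal A_k$ norm, which is used to obtain $L_1$ guarantees in density estimation; see Devroye and Lugosi (2001) and Acharya, Diakonikolas, Li and Schmidt (2017). We know of no earlier lower bound that separates the order of the error of a deepest polynomial from that of LAD.

The closest idea comes from approximation theory. Kadec (1960) showed that the alternation points of best uniform approximations follow the arcsine law along a subsequence of degrees, and Lorentz (1984) showed that the full sequence can behave badly. Kadec's argument needs degrees at which one more coefficient improves the approximation appreciably. We need a local version of this property at every large degree, for a norm that changes with the degree. We obtain it by deforming the Gaussian noise without changing its law.

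Section 2 identifies $Q_p$. Section 3 proves the lower bounds, and Section 4 proves the upper bounds for the uniform design. The lemmas are proved in the Appendix.

**2. Limiting distribution of the deepest polynomial.** We work under two conditions.

(A1) The $x_i$ are i.i.d. with density $g(t)=(1-t)^a(1+t)^be^{h(t)}$ on $[-1,1]$, where $a\ge b\ge0$ and $h$ is a polynomial.

(A2) The $e_i$ are i.i.d. and independent of the $x_i$. They have median $0$ and a density $f$ that is continuous and positive at $0$.

Up to reflection, (A1) includes the uniform, bounded beta and truncated normal densities. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the design measure $G$. Positive constants $c,C$ depend only on $g$ and may change from line to line. "With high probability" means with probability tending to one as $p\to\infty$. Expectations of suprema are outer expectations.

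Let $B$ be Brownian motion run on the clock $G([-1,t])$, and put $W(v)=\int v\,dB$. For $v$ of bounded variation, this is defined pathwise by integration by parts. A *pattern* is a step function on $[-1,1]$ with values $\pm1$. Let $\mathcal S$ be the set of patterns with at most $p-1$ jumps, and let $\mathcal K$ be its convex hull. Define

$$
\Phi(q)=\max_{s\in\mathcal S}\{W(s)-\langle s,q\rangle\}. \tag{2.1}
$$

Let $L$ be a finite-dimensional space of smooth functions, with orthogonal projection $\Pi_L$, and put $V_L=\min_L\Phi$. At a minimizer, call $s$ *active* if it attains the maximum in (2.1). Since zero is a subgradient there, some finite convex combination $\psi$ of active patterns satisfies

$$
\Pi_L\psi=0,\qquad W(\psi)=V_L.
$$

We call such a $\psi$ a *certificate*.

For $\psi\in\mathcal K$, let $\nu_\psi=(1-t^2)g\,d\psi$. This signed measure sits on the jumps of $\psi$ and has total variation at most $Cp$. Integration by parts gives

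$$
\int v\,d\nu_\psi=-\langle\psi,\mathcal Dv\rangle,\qquad \mathcal Dv=\frac{((1-t^2)gv)'}{g}=(1-t^2)v'+wv, \tag{2.2}
$$

where $w$ is a polynomial by (A1). Thus $\mathcal D$ raises degrees by at most $\kappa=\max(1,\deg w)$.

Our main tool says that two near minimizers nearly agree at the jumps of a near certificate.

LEMMA 2.1. *Assume* (A1). *Let $M\ge p\ge3$ be such that $\|q\|_{C^2}\le M\max_{s\in\mathcal S}\langle s,q\rangle$ for all $q\in L$. For $0<\varepsilon<1$, put*

$$
\mathcal Q_\varepsilon=\{q\in L:\Phi(q)\le V_L+\varepsilon\},\qquad
\mathcal K_\varepsilon=\{\psi\in\mathcal K:W(\psi)\ge V_L-\varepsilon,\ \|\Pi_L\psi\|_2\le\varepsilon\}.
$$

*Then, for every smooth function $y$,*

$$
E\sup_{\psi\in\mathcal K_\varepsilon,\ q_1,q_2\in\mathcal Q_\varepsilon}\Big|\int y\,(q_1-q_2)\,d\nu_\psi\Big|\le M^C\|y\|_{C^3}\,\varepsilon^{1/100}.
$$

Take $L=\mathcal P$, let $y$ run through the monomials, and let $\varepsilon\to0$. Almost surely, any two minimizers agree at every jump of a certificate $\psi$. Since $B$ is not absolutely continuous, $W(\psi)=V_{\mathcal P}>0$, so $\psi\ne0$. Being orthogonal to $\mathcal P$, it has at least $p$ jumps. The minimizer is therefore unique.

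Next fix $p$. Away from their jumps, the members of $\mathcal S$ are the signs of the nonzero members of $\mathcal P$. Hence

$$
n-2\,rdepth(\mu+v)=\max_{s\in\mathcal S}\sum_{i=1}^n\operatorname{sgn}(e_i-v(x_i))s(x_i)+O(p).
$$

The summands are built from indicators of VC classes, so they form a Donsker class. By (A2), the maximum over $s$ of their expectation is at least a positive multiple of $\min(\|v\|_\infty,1)$, and it vanishes at $v=0$. Thus $\hat\mu_n-\mu=O_P(n^{-1/2})$.

Now put $v=q/(2f(0)\sqrt n)$ and divide the last display by $\sqrt n$. By asymptotic equicontinuity, the resulting process converges weakly to $\Phi(q)$, uniformly on compact sets. The argmax theorem [van der Vaart and Wellner (1996), Theorem 3.2.2] gives the following.

THEOREM 2.1. *Under* (A1) *and* (A2), *for each $p\ge3$, $\Phi$ almost surely has a unique minimizer $Q_p$ on $\mathcal P$, and $2f(0)\sqrt n(\hat\mu_n-\mu)\to Q_p$ in distribution.*

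REMARK 2.1. The limit has the form found by Bai and He (1999). We have derived it directly because their differentiability condition (C4) fails at polynomials $\gamma$ with a double root in $(-1,1)$.

**3. Lower bounds near the endpoints.** From now on $p$ is large, $Q=Q_p$ and $V=V_{\mathcal P}$. We let $\psi$ be any certificate for $\mathcal P$, and write $\nu=\nu_\psi$ and $\Lambda(v)=W(v)-\langle v,Q\rangle$.

We use one standard Gaussian bound. Let $J$ be an interval, $k\ge1$, $0<\delta\le1$ and $u>0$. With probability at least $1-e^{-u^2/2}$,

$$
|W(v1_J)|\le G(J)^{1/2}\big(C\sqrt{k\delta}+u\big) \tag{3.1}
$$

for all step functions with $|v|\le1$, variation at most $4k$ on $J$, and $\|v1_J\|_2^2\le\delta^2G(J)$. Indeed, after scaling to $G(J)=1$, this class has metric entropy at most $Ck/\varepsilon$ [van der Vaart and Wellner (1996), Theorem 2.7.5]. Dudley's bound and Gaussian concentration then give (3.1).

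For a pattern $s$, let $N(s)$ be its number of jumps, rounded up to the parity of $p-1$. We say that $\nu$ changes sign at least $k$ times on an interval if it has $k+1$ atoms there with alternating signs.

LEMMA 3.1. *Under* (A1), *with high probability there is $\lambda\in[cp^{-1/2},Cp^{-1/2}]$ for which the following hold.*

(i) *$c\sqrt p\le V\le\Phi(0)\le C\sqrt p$, $\|Q\|_1\le C\sqrt p$ and $\|\psi\|_2\ge c$.*

(ii) *Every active pattern maximizes $\Lambda(s)-\lambda N(s)$ over all patterns.*

(iii) *If $\nu$ changes sign at least $k$ times on an interval $I$, then $I$ contains $k$ nonoverlapping intervals $J$ with $|\Lambda(1_J)|\ge\lambda$.*

Each sign change of $\nu$ thus requires a swing of order $p^{-1/2}$ in the integrated residual. Put $I_\sigma=[1-2\sigma,1-\sigma]$. Its design mass is of order $\sigma^{1+a}$, while its arcsine mass is of order $\sqrt\sigma$. The next lemma shows that the sign changes follow the larger of the two.

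LEMMA 3.2. *Under* (A1), *there is $c>0$ such that, for every $\eta>0$, with high probability $\nu$ changes sign at least $cp\sqrt\sigma$ times on $I_\sigma$ for all $\sigma\in[p^{-2+\eta},1/4]$.*

The noise cannot supply so many swings, so the fitted polynomial must. Take $k=\lceil cp\sqrt\sigma\rceil$, and let $v$ be the suitably signed sum of the $k$ indicators in Lemma 3.1(iii). Apply (3.1) with $u=\sqrt k$. With high probability, for all dyadic $\sigma$ in the stated range,

$$
\int_{I_\sigma}|Q|\,dG\ \ge\ \Lambda(v)-W(v)\ \ge\ k\lambda-C\sqrt{kG(I_\sigma)}\ \ge\ \sqrt{p\sigma}\,(c-C\sigma^{1/4}).
$$

For $\sigma$ below a constant $\sigma_0$, the right-hand side is at least $c\sqrt{p\sigma}$. It follows that

$$
\int_{I_\sigma}Q^2\,dG\ge cp\,\sigma^{-a},\qquad \sup_{I_\sigma}|Q|\ge c\sqrt p\,\sigma^{-1/2-a}.
$$

Summing over dyadic $\sigma$, or taking the smallest one, gives our main result.

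THEOREM 3.1. *Under* (A1), *there are $c,\sigma_0>0$ such that, for every $\eta>0$, with high probability*

$$
\int_{I_\sigma}|Q_p|\,dG\ge c\sqrt{p\sigma}\quad\text{for all }\sigma=2^{-j}\in[p^{-2+\eta},\sigma_0],
$$

*and*

$$
\|Q_p\|_2^2\ge\max\{cp\log p,\ p^{1+2a-\eta}\},\qquad \|Q_p\|_\infty\ge p^{3/2+2a-\eta}.
$$

*Hence, under* (A1) *and* (A2), *the asymptotic efficiency $p/E\|Q_p\|_2^2$ of the deepest fit relative to LAD is $O(1/\log p)$. If $a>0$, it is at most $p^{-2a+o(1)}$.*

REMARK 3.1. High depth alone does not cause the loss. With high probability, $\Phi(Q_p^*)\le\Phi(0)+\|Q_p^*\|_2\le CV$. In the limit, the depth of the LAD fit therefore falls short of $n/2$ by at most a constant times the smallest possible amount.

REMARK 3.2. The limits are iterated. A diagonal argument transfers the bounds to exact maximizers when $p=p_n$ grows slowly enough, but we do not obtain an explicit range for $p_n$.

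**4. Sharpness for the uniform design.** When $g=1/2$, Theorem 3.1 exhibits errors of order $\sqrt{p/\sigma}$ at distance about $\sigma$ from an endpoint. We now show that this profile is correct up to logarithms. Write $P[\cdot]$ for the Poisson integral on the unit disc.

LEMMA 4.1. *Let $A$ be a real trigonometric polynomial of degree at most $p$, where $p\ge4$. Let $\chi$ be real, with $|\chi|\le1$ and Fourier coefficients $\hat\chi(k)=0$ for $|k|\le p$. If $K>0$ and $P[\,|A|-A\chi\,](z)\le K$ for $|z|\le1-1/p$, then $\|A\|_\infty\le CK\log^2p$.*

THEOREM 4.1. *If $g=1/2$, then with high probability*

$$
\sup_{|t|\le1}\sqrt{1-t^2}\,|Q_p(t)|\le C\sqrt p\,\log^3p,
$$

*and* (1.1) *holds for each fixed $\eta>0$.*

PROOF. Put $A(\theta)=Q(\cos\theta)\sin\theta$, and let $\chi$ be the odd extension of $-\psi(\cos\theta)$ from $(0,\pi)$. Since $\psi\perp\mathcal P$, we have $\hat\chi(k)=0$ for $|k|\le p$.

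Divide $[0,\pi]$ into $p$ equal arcs, and let $J$ be the image of one of them under the cosine. Lemma 3.1(i) and Markov's polynomial inequality give $\|A\|_\infty\le p^C$. By Bernstein's inequality, a Taylor polynomial of degree $k_0=\lceil\log p\rceil$ approximates $A$ within $1/p$ on the arc. Hence there is a pattern $\tilde s$ with at most $k_0$ jumps such that

$$
-\langle\tilde s1_J,Q\rangle\ge\int_J|Q|\,dG-C/p^2.
$$

Let $s$ be active, with $j$ jumps inside $J$. Replacing $s$ by $\tilde s$ on $J$ increases $N$ by at most $k_0+3-j$. By Lemma 3.1(ii),

$$
\int_J(|Q|+sQ)\,dG\le W(s1_J)-\lambda j-W(\tilde s1_J)+\lambda(k_0+3)+C/p^2.
$$

Apply (3.1) with $u=3\sqrt{\log p}$. With high probability, for all these $J$ and all $j\le p$, every pattern with $j$ jumps inside $J$ satisfies $|W(s1_J)|\le C\sqrt{(j+\log p)/p}$. The right-hand side above is then at most $Cp^{-1/2}\log p$.

Averaging over the patterns in $\psi$ shows that $|A|-A\chi\ge0$ has mean at most $C\sqrt p\log p$ on each arc. For $|z|\le1-1/p$, the Poisson kernel varies by a bounded factor on an arc. Lemma 4.1 therefore applies with $K=C\sqrt p\log p$ and gives the first claim.

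Schur's inequality $\|Q\|_\infty\le p\|A\|_\infty$ now yields

$$
Q(t)^2\le Cp\log^6p\,\min\{p^2,(1-t^2)^{-1}\}.
$$

This gives the upper bounds in (1.1). The lower bounds are in Theorem 3.1. □

## APPENDIX

PROOF OF LEMMA 2.1. We may assume $\|y\|_{C^3}\le1$. The letter $Z$ denotes nonnegative random variables with $EZ^2\le M^C$, which may change from line to line. For $q\in L$ with $\Phi(q)\le V_L+1$, we have $\max_s\langle s,q\rangle\le2\Phi(0)+1$, and so $\|q\|_{C^2}\le Z$.

*Step 1: a deformation that preserves the law.* Let $\phi_r$, $|r|\le1$, be the flow of the vector field $(1-t^2)y(t)$ on $[-1,1]$, and put

$$
J_r=\frac{(g\circ\phi_r)\,\phi_r'}{g}=\exp\int_0^r(\mathcal Dy)\circ\phi_u\,du.
$$

The map $v\mapsto(v\circ\phi_r)J_r^{1/2}$ is an isometry of $L_2(G)$. Thus $W_r(v)=W((v\circ\phi_r)J_r^{1/2})$ has the law of $W$. Define

$$
\Gamma_r(\psi,q)=W_r(\psi\circ\phi_{-r})-\langle\psi\circ\phi_{-r},q\rangle=W(\psi J_r^{1/2})-\langle\psi,(q\circ\phi_r)J_r\rangle.
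$$

Composition with $\phi_{-r}$ maps $\mathcal K$ onto itself. Therefore $V_r=\min_{q\in L}\max_{\psi\in\mathcal K}\Gamma_r(\psi,q)$ has the law of $V_0=V_L$, and its minimizers also have $C^2$ norm at most $Z$.

Taylor expansion gives

$$
\|J_r^{1/2}-1-\tfrac r2\mathcal Dy\|_{C^1}\le Cr^2,\qquad
\|(q\circ\phi_r)J_r-q-r\mathcal D(yq)\|_\infty\le Cr^2\|q\|_{C^2}.
$$

Also $|W(v)|\le\|B\|_\infty(\|v\|_\infty+\mathrm{TV}(v))$, where TV denotes total variation. Hence, uniformly over $\psi\in\mathcal K$ and $\|q\|_{C^2}\le Z$,

$$
\Gamma_r(\psi,q)=\Gamma_0(\psi,q)+r\{\tfrac12W(\psi\mathcal Dy)-\langle\psi,\mathcal D(yq)\rangle\}+O(r^2Z). \tag{A.1}
$$

In particular, $|V_r-V_0|\le|r|Z$. A certificate for $W_r$, composed with $\phi_r$, gives $\psi_r\in\mathcal K$ with $\Gamma_r(\psi_r,q)=V_r$ for all $q\in L$. The expansions above then give

$$
W(\psi_r)\ge V_0-|r|Z,\qquad\|\Pi_L\psi_r\|_2\le CM|r|.
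$$

*Step 2: near certificates are close to each other.* This step is a quantitative form of the familiar uniqueness of a Gaussian argmax; compare Kim and Pollard (1990), Lemma 2.6.

Set $r=\sqrt\varepsilon$. Consider the nonrandom set $\mathcal K^*=\{\psi\in\mathcal K:\|\Pi_L\psi\|_2\le CMr\}$, and put $\Psi=\sup_{\mathcal K^*}W$. Evaluating $\Gamma_0$ at a minimizer shows that $\Psi\le V_0+rZ$. For a suitable $Z$, the set

$$
\mathcal A=\{\psi\in\mathcal K^*:W(\psi)\ge\Psi-rZ\}
$$

thus contains $\psi_r$, $\psi_{-r}$ and $\mathcal K_\varepsilon$.

Fix $v$ with $\|v\|_2\le1$, and put $\Psi_u=\sup_{\psi\in\mathcal K^*}\{W(\psi)+u\langle\psi,v\rangle\}$. For $\psi,\psi'\in\mathcal A$ and $0<u\le1$,

$$
u\langle\psi-\psi',v\rangle\le\Psi_u+\Psi_{-u}-2\Psi+2rZ.
$$

By the Cameron–Martin formula,

$$
E(\Psi_u+\Psi_{-u}-2\Psi)=2E\big[\Psi\{e^{-u^2\|v\|_2^2/2}\cosh(uW(v))-1\}\big]\le M^Cu^2.
$$

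Taking $u=\sqrt r$ gives $E\sup_{\psi,\psi'\in\mathcal A}\langle\psi-\psi',v\rangle\le M^C\sqrt r$.

Partition $[-1,1]$ into $k=\lceil r^{-1/4}\rceil$ intervals $I_j$ of equal design mass. Then

$$
\|\psi-\psi'\|_1\le\sum_j|\langle\psi-\psi',1_{I_j}\rangle|+4p/k.
$$

The $L_1$ diameter $\Delta$ of $\mathcal A$ therefore satisfies $E\Delta\le M^Cr^{1/4}$. Since $\Delta\le2$, we also have $E(Z\Delta)\le M^Cr^{1/8}$.

Approximate $B$, in its own clock, by its linear interpolant on $l=\lceil r^{-1/16}\rceil$ equal intervals. The interpolant has slope at most $2l\|B\|_\infty$, and the error is at most $Zl^{-1/3}$ by Hölder continuity. Integrating the error by parts gives

$$
|W((\psi_r-\psi_{-r})\mathcal Dy)|\le Z(l\Delta+l^{-1/3}).
$$

*Step 3: conclusion.* Let $\psi\in\mathcal K_\varepsilon$ and $q_1,q_2\in\mathcal Q_\varepsilon$. By (A.1) and Step 2,

$$
\begin{aligned}
V_r+V_{-r}&=\Gamma_r(\psi_r,q_1)+\Gamma_{-r}(\psi_{-r},q_2)\\
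&\le2V_0+2\varepsilon-r\langle\psi,\mathcal D(y(q_1-q_2))\rangle+rZ(r+l\Delta+l^{-1/3}).
\end{aligned}
$$

Rearrange, take the supremum, and use $EV_{\pm r}=EV_0$. The expected supremum of the inner product is at most $M^Cr^{1/48}\le M^C\varepsilon^{1/100}$. Symmetry in $q_1,q_2$ and (2.2) finish the proof. □

PROOF OF LEMMA 3.1. For $k\ge0$ with the parity of $p-1$, put $b_k=\max\{\Lambda(s):N(s)\le k\}$. This sequence is nonnegative and nondecreasing, and $b_{p-1}=V$.

We claim that it is concave. Let $s_1$ and $s_2$ attain $b_{k+2}$ and $b_{k-2}$. If $s_1$ has at most $k$ jumps, then $b_{k+2}+b_{k-2}\le2b_k$ at once. Otherwise $s_1$ has at least $k$ interior intervals of constancy. On one of them $s_2=-s_1$ throughout, since $s_2$ would otherwise have at least $k-1$ jumps. Exchanging the patterns on that interval preserves their sum and leaves each with at most $k$ jumps. This proves the claim.

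Put $\lambda=(b_{p+1}-b_{p-1})/2$. By concavity, $b_k-\lambda k$ is largest at $k=p-1$, which proves (ii). If $\lambda>0$, it also shows that every active pattern has $N(s)=p-1$.

By (3.1), $\Phi(0)\le C\sqrt p$ with high probability. Testing with $-\operatorname{sgn}Q$ gives $\|Q\|_1\le2\Phi(0)$. Now split $[-1,1]$ into $k+1$ intervals of equal design mass, where $k=p-1+2Mp$ for a fixed integer $M$. The law of large numbers gives $b_k\ge\sqrt k/2-C\sqrt p$ with high probability. For large $M$, this implies $b_k-b_{p-1}\ge\sqrt p$, and so $\lambda\ge cp^{-1/2}$.

Concavity also gives $V\ge\lambda(p-2)$. Hence $\lambda\le Cp^{-1/2}$ and $V\ge c\sqrt p$. Since $W(\psi)=V$, (3.1) with a small constant $\delta$ and $u=p^{1/4}$ gives $\|\psi\|_2\ge c$. This proves (i).

For (iii), suppose that $\psi$ jumps up at $z$ and down at $z'>z$; the opposite order is symmetric. Consider the finitely many active patterns that make up $\psi$. Let $v\le z'$ be the first point after $z$ at which one of them jumps down. Let $u\ge z$ be the last jump of any of them before $v$. Then some $s_1$ jumps up at $u$, some $s_2$ jumps down at $v$, and both equal $1$ on $(u,v)$.

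We show that some maximizer of $\Lambda-\lambda N$ equals $1$ on $(u,v)$ and jumps at both ends. This is clear if $s_1$ jumps at $v$ or $s_2$ jumps at $u$. Otherwise, take the maximal intervals $(u',u)$ and $(v,v')$ on which $(s_1,s_2)$ equals $(-1,1)$ and $(1,-1)$, respectively. Since $s_1$ has at least $p-2\ge2$ jumps, one of these intervals does not reach $\pm1$. Exchange the patterns on it. This preserves the parity of each number of jumps and does not increase their total. Both new patterns are therefore maximizers, and one has the required form.

Flipping that pattern on $(u,v)$ lowers $N$ by $2$ and $\Lambda$ by $2\Lambda(1_{(u,v)})$. Hence $\Lambda(1_{(u,v)})\ge\lambda$. Applying this between successive alternating atoms proves (iii). □

The proof of Lemma 3.2 uses the Cauchy transform $\mathcal N(x)=\int(x-t)^{-1}d\nu(t)$. We first show that, suitably normalized, it cannot be very small near $x=1$. We then show that too few sign changes would make it very small.

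Put $m=p-\kappa$. By (2.2), $\nu$ annihilates polynomials of degree less than $m$. Let $T_k$ and $U_k$ be the Chebyshev polynomials of the two kinds. Set $\rho=1-p^{-2}$ and $\xi(z)=\frac12(\rho z+1/(\rho z))$. For $|z|\le1$,

$$
\frac1{\xi(z)-t}=2\sum_{k\ge0}U_k(t)(\rho z)^{k+1}. \tag{A.2}
$$

Thus

$$
F(z)=p^{-6}z^{-m}\mathcal N(\xi(z))
$$

is analytic on the closed unit disc. On the unit circle, $\xi(z)$ is at distance at least $p^{-4}/2$ from $[-1,1]$. Hence $|F|\le1$ for large $p$.

For a nonzero analytic function $H$ on the disc with $|H|\le1$, define

$$
\ell_H(\zeta)=-\frac1{2\pi}\int_0^{2\pi}\log\Big|H\Big(\frac{\zeta+e^{i\theta}/2}{1+\bar\zeta e^{i\theta}/2}\Big)\Big|\,d\theta.
$$

Then $\ell_{FH}=\ell_F+\ell_H$, and subharmonicity gives $|H(\zeta)|\le e^{-\ell_H(\zeta)}\le\sup|H|$. Let $\varrho(\zeta,z)=|\zeta-z|/|1-\bar\zeta z|$, and let $d=\log\{(1+\varrho)/(1-\varrho)\}$ be the hyperbolic distance. We have

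$$
\ell_H(z)\le Ce^{d(z,\zeta)}\ell_H(\zeta). \tag{A.3}
$$

To see this, write $-\log|H|$ as a nonnegative harmonic function plus the sum of $-\log\varrho(\cdot,z_j)$ over the zeros $z_j$. Harnack's inequality handles the first part. By Jensen's formula, a zero contributes $\min\{\log2,-\log\varrho(\zeta,z_j)\}$ to $\ell_H(\zeta)$. This is within constant factors of $e^{-d(\zeta,z_j)}$, so the triangle inequality handles the second part.

LEMMA A.1. *If $\|\psi\|_2\ge c$ and $p$ is large, then $\ell_F\le6\log p$ on a subset of the circle $|z|=1-1/p$ whose normalized measure is bounded below by a positive constant.*

PROOF. For $x=(z+1/z)/2$, let

$$
R(z)=\int\frac{\psi(t)g(t)}{x-t}\,dt=2\sum_{k>p}z^k\int_0^\pi(\psi g)(\cos\theta)\sin k\theta\,d\theta.
$$

Then $\operatorname{Im}R$ is the Poisson integral of the odd extension $u$ of $\pi(\psi g)(\cos\theta)$. This function is bounded by $C$, has variation at most $Cp$, and satisfies $\int u^2\,d\theta\ge c$. In particular,

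$$
\int|u(\theta+\tau)-u(\theta)|^2d\theta\le Cp|\tau|.
$$

Averaging over $0\le\tau\le1/(Mp)$ shows that the squared Fourier coefficients beyond $Mp$ sum to at most $C/M$. For a large constant $M$, those between $p$ and $Mp$ therefore sum to at least $c$.

On the circle $|z|=\rho(1-1/p)$, the mean of $|R'|^2$ is consequently at least $cp^2$. Boundedness of $\operatorname{Im}R$ gives $|R'|\le Cp$ and $|R|\le C\log p$ there. Hence $|(1-z^2)R'(z)|\ge cp$ on a set of normalized measure at least $c$. By (2.2) and the vanishing moments of $\psi g$,

$$
\mathcal N(x)=\tfrac12(1-z^2)R'(z)-(2x+w(x))R(z).
$$

Thus $|\mathcal N(x)|\ge1$ on that set, and $|F(z/\rho)|\ge p^{-6}$. □

LEMMA A.2. *There is a constant $C_1$ with the following property. Fix $\zeta\in[1/2,1-1/(2p)]$ and $0<\varepsilon\le p^{-C_1}$. Outside an event of probability $C/p$, if a certificate satisfies $\ell_F(\zeta)\ge C_1\log(1/\varepsilon)$, then there is an analytic $H$ with*

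$$
|H|\le1,\qquad\ell_H(\zeta)\le C\log p,\qquad\sup|FH|\le p^C\varepsilon^{1/100}.
$$

PROOF. We add one regressor. Put

$$
x=\xi(\zeta),\qquad u=\mathcal D\Big(\frac{T_m(t)}{x-t}\Big),\qquad L=\mathcal P+\mathbb Ru,
$$

and let $\alpha(v)$ be the coefficient of $u$ in $v\in L$. Here $p^{-C}\le x-1\le1$. Each $v\in L$ equals $D_v(t)/(x-t)^2$, where $D_v$ is a polynomial of degree at most $p+1$ with

$$
D_v(x)=\alpha(v)(1-x^2)T_m(x).
$$

Let $H_v(z)=z^{p+1}D_v(\xi(z))$, a polynomial in $z$. Bernstein's bound for polynomials on ellipses and $T_m(x)\ge(\rho\zeta)^{-m}/2$ give

$$
p^{-C}|\alpha(v)|\le|H_v(\zeta)|\le\sup_{|z|\le1}|H_v(z)|\le C\|v\|_\infty. \tag{A.4}
$$

Markov's polynomial inequality and (A1) give $\|v\|_{C^2}\le p^C\|v\|_1$. Also, $v$ has at most $p+1$ sign changes, and indicators of intervals lie in $\mathcal K$. Thus $\|v\|_1\le(p+2)\max_s\langle s,v\rangle$, and Lemma 2.1 applies to $L$ with $M=p^C$.

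We discard three events, each of probability at most $C/p$.

The first is $\{\Phi(0)>p\}$. Off this event, all members of $\mathcal Q_\varepsilon$ have supremum norm at most $p^C$.

The second is the event that the interval $\alpha(\mathcal Q_\varepsilon)$ contains $0$ and has length less than $1/(p\|u\|_2)$. To bound its probability, write $W=W'+X\langle u,\cdot\rangle$, where $X=W(u)/\|u\|_2^2$ is independent of $W'$. The interval is the translate by $X$ of an interval determined by $W'$. The density of $X$ is at most $\|u\|_2$, so the probability is at most $1/p$. Note that $\|u\|_2\le p^C$.

The third is the failure of

$$
\sup_{|z|\le1}\Big|\int\frac{D_{q_1-q_2}(t)}{\xi(z)-t}\,d\nu_{\psi'}(t)\Big|\le p^C\varepsilon^{1/100}\quad\text{for all }\psi'\in\mathcal K_\varepsilon,\ q_1,q_2\in\mathcal Q_\varepsilon. \tag{A.5}
$$

To bound its probability, apply Lemma 2.1 with $y=(x-t)^2U_k(t)$, whose $C^3$ norm is at most $C(k+1)^7$. Then sum with the weights in (A.2) and use Markov's inequality.

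Now suppose that $\ell_F(\zeta)\ge C_1\log(1/\varepsilon)$. For large $C_1$, (A.3) gives $|F|\le\varepsilon^2$ on the segment $[\zeta,(1+\zeta)/2]$. By (2.2) and the vanishing moments of $\nu$,

$$
|\langle\psi,u\rangle|=|T_m(x)\mathcal N(x)|\le2p^6\varepsilon^2.
$$

Hence $|\langle\psi,v\rangle|\le p^C\varepsilon^2\|v\|_1$ for $v\in L$. Applying this to a minimizer over $L$ gives $V\ge V_L\ge V-p^C\varepsilon^2$. For large $C_1$, we conclude that $Q\in\mathcal Q_\varepsilon$ and $\psi\in\mathcal K_\varepsilon$.

Since $\alpha(Q)=0$, there is $v=q_1-q_2$, with $q_1,q_2\in\mathcal Q_\varepsilon$, such that $|\alpha(v)|\ge p^{-C}$ and $\|v\|_\infty\le p^C$. Consider

$$
\Theta(x')=D_v(x')\mathcal N(x')-\int\frac{D_v(t)}{x'-t}\,d\nu(t)=\int\frac{D_v(x')-D_v(t)}{x'-t}\,d\nu(t).
$$

The last integrand has total degree at most $p$, and $\nu$ annihilates powers of $t$ below $m$. So $\Theta$ is a polynomial of degree at most $\kappa$. Moreover,

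$$
p^6F(z)H_v(z)=z^{\kappa+1}\Big\{\Theta(\xi(z))+\int\frac{D_v(t)}{\xi(z)-t}\,d\nu(t)\Big\}. \tag{A.6}
$$

By (A.5) and (A.6), $|\Theta|\le p^C\varepsilon^{1/100}$ on the image of the segment under $\xi$. This image is a subinterval of $[1,2]$ of length at least $p^{-C}$. Since $\kappa$ is fixed, the coefficients of $\Theta$ are at most $p^C\varepsilon^{1/100}$. Now (A.6) gives the same kind of bound for $FH_v$ on the whole disc. By (A.4), $H=H_v/\sup|H_v|$ has the required properties. □

LEMMA A.3. *For every $\eta>0$, with high probability $\ell_F(1-\tau)\le p^\eta$ for all $\tau\in[1/p,1/2]$.*

PROOF. Fix an integer $J>3/\eta$. For $0\le j\le J$, put

$$
\zeta_j=1-\tfrac12p^{-j/J},\qquad\varepsilon_j=\exp(-A_jp^{1/J}\log p),
$$

with constants $A_j$ to be chosen in turn. With high probability, the conclusion of Lemma A.1 holds, as does that of Lemma A.2 for all pairs $(\zeta_j,\varepsilon_j)$.

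We show by induction that $\ell_F(\zeta_j)<C_1\log(1/\varepsilon_j)$. If this fails at $j$, the function $H$ from Lemma A.2 satisfies, at every $z$,

$$
\ell_F(z)+\ell_H(z)\ge\tfrac1{100}A_jp^{1/J}\log p-C\log p. \tag{A.7}
$$

Suppose first that $j=0$. Then $\ell_H(0)\le C\log p$ by (A.3). By subharmonicity, the mean of $-\log|H|$ on $|z|=1-1/p$ is at most $\ell_H(0)$. At some point of the set in Lemma A.1, the left-hand side of (A.7) is therefore at most $C\log p$.

If $j\ge1$, take $z=\zeta_{j-1}$. By the induction hypothesis and (A.3), the left-hand side is at most $(C_1A_{j-1}+C)p^{1/J}\log p$.

In both cases a large enough $A_j$ gives a contradiction. Applying (A.3) once more, from the nearest $\zeta_j$, gives $\ell_F(1-\tau)=O(p^{2/J}\log p)$ uniformly in $\tau$. □

PROOF OF LEMMA 3.2. We work on the event of Lemma A.3 with $\eta/4$ in place of $\eta$. Put $M=\lceil32\sigma^{-1/2}\rceil$. Since $\sqrt{1-t^2}\le2\sqrt\sigma$ on $I_\sigma$, the middle third of $I_\sigma$ contains a zero $t_0=\cos\theta_0$ of $T_M$, and $|T_M'(t_0)|\ge16/\sigma$. The polynomial

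$$
S(t)=\frac{T_M(t)}{T_M'(t_0)(t-t_0)}
$$

satisfies $S(t_0)=1$ and $|S(t)|\le\sigma/(16|t-t_0|)$ on $[-1,1]$. Hence

$$
|S(t)|\le\tfrac14,\qquad|S(t)|\,\frac{|t-t'|}{\sigma}\le\tfrac14\qquad(t\in[-1,1]\setminus I_\sigma,\ t'\in I_\sigma). \tag{A.8}
$$

A complex $x$ with $|x-t_0|\le\sigma/2$ equals $\cos\theta$ with $|\theta-\theta_0|\le C\sqrt\sigma$. So $T_M$, and therefore $S$, is bounded by $C$ on that disc. It follows that $|S(x)|\ge1/2$ for $|x-t_0|\le c\sigma$.

Let $l=\lfloor(m-1)/(2M)\rfloor$, which is of order $p\sqrt\sigma\ge p^{\eta/2}$. Let $k$ be the number of sign changes of $\nu$ on $I_\sigma$. We may assume $k\le l$. Choose $t_1,\dots,t_k\in I_\sigma$ and a sign so that

$$
R(t)=\pm S(t)^{2l}\prod_{j=1}^k\frac{t-t_j}\sigma
$$

makes $R\,d\nu$ nonnegative on $I_\sigma$. The degree of $R$ is less than $m$, so $\int R\,d\nu=0$. By (A.8), $|R|\le16^{-l}$ on $[-1,1]\setminus I_\sigma$. Therefore $\int|R|\,d|\nu|\le Cp\,16^{-l}$, and

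$$
|R(x)\mathcal N(x)|=\Big|\int\frac{R(t)}{x-t}\,d\nu(t)\Big|\le\frac{Cp\,16^{-l}}{|\operatorname{Im}x|}. \tag{A.9}
$$

Take $\zeta=(1-\gamma\sqrt\sigma)e^{i\theta_0}$ with $\gamma$ small. For $z$ on the circle defining $\ell_F(\zeta)$ and $x=\xi(z)$, we have, for large $p$,

$$
|x-t_0|\le C\gamma\sigma,\qquad|\operatorname{Im}x|\ge c\gamma\sigma,\qquad|z|^{-m}\le e^{C\gamma l}.
$$

Fix the constant $\gamma$ so small that $|S(x)|\ge1/2$ and $|z|^{-m}\le2^l$. Then $|R(x)|\ge4^{-l}(c\gamma)^k$, and (A.9) gives $|F(z)|\le2^{-l}C^k$. Hence

$$
\ell_F(\zeta)\ge l\log2-Ck.
$$

On the other hand, $d(\zeta,1-\sqrt\sigma)\le C$. By (A.3) and Lemma A.3, $\ell_F(\zeta)\le Cp^{\eta/4}=o(l)$. Thus $k\ge cl$, with $c$ independent of $\eta$. □

PROOF OF LEMMA 4.1. Let $A^*$ be the polynomial with boundary values $e^{ip\theta}A(\theta)$, and put

$$
Y(z)=2\sum_{j\ge1}\hat\chi(p+j)z^j,\qquad H=A^*Y,\qquad M=P[|A|],\qquad\delta(z)=\frac1{p(1-|z|)}.
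$$

Then $|A^*|\le M$. Since $Y$ is the Cauchy integral of a bounded function, $|Y'(z)|\le C/(1-|z|)$.

For real $\alpha$, the function $A^*(z)e^{ip\alpha}Y(e^{i\alpha}z)$ belongs to the Hardy space $H^2$. Its boundary real part is $A(\theta)\chi(\theta+\alpha)$, so its real part is at most $M(z)$. Given $z$, choose $|\alpha|\le\pi/p$ with $e^{ip\alpha}H(z)=|H(z)|$. The bound on $Y'$ then gives $|H|\le(1+C\delta)M$.

For $|z|\le1-1/p$, the hypothesis gives $M-K\le\operatorname{Re}H\le M$. Consequently

$$
(\operatorname{Im}H)^2=(|H|-\operatorname{Re}H)(|H|+\operatorname{Re}H)\le CM(K+\delta M).
$$

Put $X=\operatorname{Re}H+2K\ge M+K$. For $|z|\le1-2/p$, consider the disc of radius $(1-|z|)/2$ about $z$. Harnack's inequality for $M$ and the gradient estimate for $\operatorname{Im}H$ on this disc give

$$
(1-|z|)|H'(z)|\le C\big(\sqrt{KX(z)}+\sqrt{\delta(z)}\,X(z)\big).
$$

Parametrize a radius by $|z|=1-e^{-u}$, $0\le u\le\log(p/2)$. Then

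$$
\frac{d\sqrt X}{du}\le C\sqrt K+C\sqrt\delta\,\sqrt X,\qquad X|_{u=0}=2K,\qquad\int\sqrt\delta\,du\le2.
$$

Gronwall's inequality gives $|A^*|\le X\le CK\log^2p$ on $|z|=1-2/p$. Since $A^*$ has degree at most $2p$, its maximum on the unit circle is larger by a factor of at most $(1-2/p)^{-2p}\le C$. □
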